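# Learning Weak Approximate Equilibria in Polynomially Many Periods under Independent Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long it takes to learn equilibrium in normal form games with $n$ players, a fixed number of strategies per player, and payoffs in $[0,1]$. The game is drawn from a common prior, and each player sees only her own payoff function. In each period, every player plays a best response to a common expectation that depends only on past play. For every fixed $\varepsilon>0$ and every prior that is independent across players, we prove that expectations can be chosen so that, after a number of periods polynomial in $n$, the average gain from deviating from them is at most $\varepsilon$, except with exponentially small probability. Thus the equilibrium condition nearly holds for most players, though not necessarily for all. The process depends on the prior, its early expectations are tests rather than Bayesian forecasts, and no bound on computation is claimed. Under some correlated priors the same goal is known to require exponentially many periods. For a general prior, multiplying our bound by one plus the prior's total correlation gives success with probability $1-O(1/n)$.

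## 1. Introduction

Players who do not know one another's payoffs cannot calculate a Nash equilibrium, and must learn it from play. Jordan (1990) showed that a common prior which is independent across players suffices for this purpose. If myopic players update it by Bayes' rule, their expectations approach the set of Nash equilibria with probability one. His theorems do not say how long this takes. With $n$ players and $m$ strategies each, a payoff function has $m^n$ entries, while a period of play reveals one strategy per player. The question is whether an equilibrium can be learned long before the payoffs can.

Jordan (1992) obtains an exponential rate in time at regular equilibria of a fixed game. As the number of players grows, however, the known results are mostly negative. General procedures such as those of Hart and Mas-Colell (2006) rely on exhaustive search. Following Conitzer and Sandholm (2004), Hart and Mansour (2010) bound learning time from below by communication complexity, and obtain bounds exponential in $n$ for pure and for exact mixed equilibria. Babichenko and Rubinstein (2016) prove an exponential bound even for *weak approximate equilibrium*, in which only most players need be nearly optimizing. Fast results are known when payoffs are restricted so that no player has much influence on another (Kearns and Mansour (2002), Kalai (2004)).

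This paper shows that Jordan's independence assumption, by itself, removes the Babichenko–Rubinstein obstacle. Fix $m$ and $\varepsilon$. Theorem 3.7 states that for large $n$ and *every* independent prior, there is a process of myopic best responses whose expectations, with high probability, have average regret at most $\varepsilon$ after $n^C$ periods. The exponent depends only on $m$ and $\varepsilon$. The priors may differ across players, and no symmetry, smoothness or bound on influence is assumed. To our knowledge, no subexponential bound was previously known for general independent priors, even with unrestricted messages. Corollary 3.9 extends the bound to $(1+\Gamma)n^C$ periods for priors with total correlation $\Gamma$. Hence this kind of equilibrium can take exponentially long to learn only when the payoff functions share an exponential amount of information.

The process has two phases. The players first respond to a fixed list of test expectations. Their responses predict how most of them would respond throughout a certain set of strategy profiles, and an approximate equilibrium is then selected from that set. The difficulty is that the set must be chosen before the game is known, and the payoffs cannot in general be predicted everywhere. We cover the space of profiles by sets on which prediction is possible. We then show that if each of these sets usually missed the approximate equilibria, one could construct a continuous map with too few approximate fixed points to be consistent with Brouwer's theorem.

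Section 2 defines the processes and shows by example that Bayesian forecasts can be exponentially slow. Section 3 contains the convergence results, and Section 4 discusses what remains open.

## 2. Best Response Processes

**2.1 Definitions:** Each of the players $p=1,\dots,n$ has the strategy set $\{1,\dots,m\}$, where $m\ge2$, and $S$ is the set of strategy profiles. A *game* is a profile of payoff functions $\pi_p:S\to[0,1]$, extended to mixed strategies by taking expectations. A *prior* is a Borel probability measure $\mu$ on games. It is *independent* if it is the product of its marginals $\mu_1,\dots,\mu_n$.

For a product distribution $\sigma$ on $S$, define the *regret* of player $p$ and the *average regret* by
$$r_p(\sigma)=\max_a\pi_p(a,\sigma_{-p})-\pi_p(\sigma),\qquad r(\sigma)=\frac1n\sum_p r_p(\sigma).$$
Let $b_p(\sigma)$ be player $p$'s lowest-numbered best response to $\sigma_{-p}$.

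A *best response process* assigns a product distribution $\sigma^t$, the *expectation* for period $t$, to each history $(s^1,\dots,s^{t-1})\in S^{t-1}$. In a given game, the history is generated by $s^t_p=b_p(\sigma^t)$.

**2.2 Remarks:** If $r(\sigma)\le\varepsilon^2$, then at most $\varepsilon n$ players have regret above $\varepsilon$. This is the weak approximate equilibrium of Babichenko, Papadimitriou and Rubinstein (2016). Players with fewer than $m$ strategies can be accommodated by duplicating strategies.

As in Jordan's Bayesian strategy processes, expectations are common product distributions, each player optimizes myopically against them, and it is the expectations that are to approach equilibrium. We drop his requirement that $\sigma^t$ be the conditional distribution of $s^t$. The next example shows that processes meeting that requirement need not be fast.

**2.3 Example:** Let $m=2$ and let $n$ be even. The first $n/2$ players have constant payoffs. Each remaining player has an independent, uniformly random function from the profiles of the first group to $\{1,2\}$. She earns 1 for playing its value and 0 otherwise. There is a Bayesian strategy process in which the first group runs through all its pure profiles in a fixed order. In each of the first $2^{n/2}$ periods, the expectation for every other player is $(1/2,1/2)$, so the average regret is $1/4$.

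**2.4 Definitions:** Fix $m$ and $0<\varepsilon<1$, and put
$$\eta=\frac{\varepsilon}{30m},\quad k=\lceil\eta^{-2}\rceil,\quad M=\lceil144mk^2\eta^{-4}\rceil,\quad N=nm,\quad D=NM.$$
A *constant* is a number depending only on $m$ and $\varepsilon$. We say that $n$ is *large* if it exceeds a suitable constant.

We encode mixed profiles by points of $\Omega=\{-3,3\}^D$. A point $z$ has $M$ entries for each of the $N$ pairs $j=(p,a)$ consisting of a player and a strategy. Let $\bar z_j$ be the mean of these $M$ entries, so that $\bar z\in\mathbb R^N$. Let $z^e$ be $z$ with the sign of entry $e$ reversed. Writing $\bar z_j^+=\max(\bar z_j,0)$, define $\sigma(z)$ by
$$\sigma_p(z)(a)=\frac{\bar z_{pa}^++\eta}{\sum_{a'}(\bar z_{pa'}^++\eta)}.\tag{1}$$

A *sample at $z$* is the random product distribution $\rho$ obtained by drawing $k$ strategies from each $\sigma_p(z)$, all independently, and letting $\rho_p$ be the empirical distribution of player $p$'s draws. Given a game, define
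$$\Phi_{pa}(z)=\Pr\{b_p(\rho)=a\},\qquad g(z)=\|\bar z-\Phi(z)\|_1 .$$
The block $\Phi_p(z)$ is a probability vector, and it depends on the game only through $\pi_p$. Sampling of this kind is used by Lipton, Markakis and Mehta (2003) and, with a constant number of draws, by Arieli and Babichenko (2017).

**2.5 Proposition:** *For every game and every $z\in\Omega$,*

*i) $\sum_e(\Phi_j(z^e)-\Phi_j(z))^2\le\eta^2$ for each $j$; and*

*ii) $r(\sigma(z))\le 2m\eta+g(z)/n$.*

**Proof:** Suppose that entry $e$ belongs to player $q$. Reversing it changes the logarithm of one numerator in (1) by at most $6/(M\eta)$. The logarithm of the denominator moves in the same direction, and by no more. Let $\ell_e$ be the likelihood ratio of the draws at $z^e$ relative to the draws at $z$. It depends only on player $q$'s draws, has mean one, and satisfies $|\ell_e-1|\le12k/(M\eta)$. For $j=(p,a)$,
$$\Phi_j(z^e)-\Phi_j(z)=E\big[\mathbf 1\{b_p(\rho)=a\}(\ell_e-1)\big].$$
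Divide the entries into $mM$ groups, each containing one entry of each player. Within a group the variables $\ell_e-1$ are orthogonal, so by Bessel's inequality the group contributes at most $(12k/(M\eta))^2$ to the sum in (i). The total is at most $144mk^2/(M\eta^2)\le\eta^2$.

For (ii), list each player's draws in some order. This gives $k$ independent pure profiles, and the mean of $\pi_p(a,\cdot)$ over them has expectation $\pi_p(a,\sigma_{-p}(z))$ and variance at most $1/(4k)$. Averaging over all choices of orders gives $\pi_p(a,\rho_{-p})$, which therefore has the same expectation and obeys the same variance bound. Hence
$$E\max_a|\pi_p(a,\rho_{-p})-\pi_p(a,\sigma_{-p}(z))|\le\tfrac12\sqrt{m/k}.$$
It follows that the mixed strategy $\Phi_p(z)$ is within $\sqrt{m/k}\le m\eta$ of optimal against $\sigma_{-p}(z)$.

The vector of numerators in (1) is within $\|\bar z_p-\Phi_p(z)\|_1+m\eta$ of $\Phi_p(z)$ in the $\ell_1$ norm, and normalizing it at most doubles the distance. Thus
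$$r_p(\sigma(z))\le m\eta+\tfrac12\|\sigma_p(z)-\Phi_p(z)\|_1\le2m\eta+\|\bar z_p-\Phi_p(z)\|_1 .$$
Averaging over $p$ gives (ii). ∎

## 3. Convergence to Approximate Equilibrium

By Proposition 2.5 it is enough to find a point at which $g$ is small. Proposition 3.2 shows that $\Phi$ can be learned on most of any measure that satisfies a logarithmic Sobolev inequality. Proposition 3.4 assembles the resulting sets into a slowly varying cover of $\Omega$. Proposition 3.6, the main step, shows that a single member of such a cover contains an approximate fixed point of $\Phi$ in most games.

We will often use the inequality of McDiarmid (1989). If $h$ is a function of $l$ independent variables, and changing any one of them changes $h$ by at most $c$, then
$$\Pr\{h\ge Eh+s\}\le e^{-2s^2/(lc^2)}\qquad(s>0).\tag{2}$$
The same bound holds for the lower tail.

**3.1 Definitions:** For a probability measure $\nu$ on $\Omega$, let
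$$\mathcal E_\nu(f)=\frac12\sum_z\sum_e\sqrt{\nu(z)\nu(z^e)}\,\big(f(z^e)-f(z)\big)^2,$$
and for $f\ge0$ let $\mathrm{Ent}_\nu(f)=E_\nu[f\log f]-E_\nu f\,\log E_\nu f$. Call $\nu$ *$\lambda$-regular* if
$$\lambda\,\mathrm{Ent}_\nu(f^2)\le\mathcal E_\nu(f)\quad\text{for all } f.$$

Let $\mathcal L$ be the self-adjoint operator on $L^2(\nu)$ with quadratic form $\mathcal E_\nu$. Then $-\mathcal L$ generates a reversible Markov chain on the support of $\nu$. By Diaconis and Saloff-Coste (1996, Theorem 3.5), if $\nu$ is $\lambda$-regular then
$$\|e^{-t\mathcal L}f\|_{L^d(\nu)}\le\|f\|_{L^2(\nu)}\quad\text{whenever } 2\le d\le1+e^{4\lambda t}.\tag{3}$$

Given a prior $\mu$, a nonempty set $Y\subset\Omega$ is *$T$-learnable* if there is a fixed list of at most $T$ product distributions, and a rule that computes a function $\hat\Phi:Y\to[0,1]^N$ from the players' best responses to them, such that
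$$\mu\{\|\hat\Phi(z)-\Phi(z)\|_1\le\eta N\text{ for all }z\in Y\}\ge1-2^{-D}.$$

**3.2 Proposition:** *For each $\lambda>0$ there is a number $C_0=C_0(m,\varepsilon,\lambda)$ with the following property. If $n$ is large, $\mu$ is independent and $\nu$ is $\lambda$-regular, then some $n^{C_0}$-learnable set $Y$ has $\nu(Y)\ge7/8$.*

**Proof:** Put $\theta=3mM/\eta$ and $\kappa=e^{-\theta}/24$. Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto the eigenspaces of $\mathcal L$ with eigenvalue at most $\kappa^{-2}$. Write
$$\Pi f(z)=\sum_{z'}\Pi(z,z')f(z')\nu(z').$$
Since $\sqrt{\nu(z)\nu(z^e)}\le(\nu(z)+\nu(z^e))/2$, Proposition 2.5(i) gives $\mathcal E_\nu(\Phi_j)\le1$. Hence $\|\Phi_j-\Pi\Phi_j\|_{L^2(\nu)}\le\kappa$ in every game.

Apply (3) with $d=D$ and $t=(\log D)/(4\lambda)$. Every $f$ in the range of $\Pi$ then satisfies
$$\|f\|_{L^D(\nu)}\le B\|f\|_{L^2(\nu)},\qquad B=D^{1/(4\lambda\kappa^2)}.$$
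Call $z$ *heavy* if $\nu(z)\ge4^{-D}$. At a heavy point, $|f(z)|\le4B\|f\|_{L^2(\nu)}$. The function $f=\Pi(z,\cdot)$ has $f(z)=\|f\|^2_{L^2(\nu)}$, so
$$\|\Pi(z,\cdot)\|_{L^2(\nu)}\le4B .$$
The other points have total mass at most $2^{-D}$, which is at most $\kappa$ for large $n$.

Let $T=\lceil(4B/\kappa)^2\rceil$, which is at most $n^{C_0}$ for a suitable $C_0$. Independently for each $t\le T$, draw $z_t$ from $\nu$ and let $\rho^t$ be a sample at $z_t$. For $z$ in the support of $\nu$, let $\hat\Phi_{pa}(z)$ be
$$\frac1T\sum_{t\le T}\Pi(z,z_t)\,\mathbf 1\{b_p(\rho^t)=a\},$$
truncated to $[0,1]$. Before truncation this has mean $\Pi\Phi_{pa}(z)$, and at a heavy point its standard deviation is at most $\kappa$.

Adding the three errors shows that $E|\hat\Phi_j(z)-\Phi_j(z)|\le3\kappa$ in every game, where the expectation is over the list and over $z\sim\nu$. Integrating over $\mu$, we can fix the $z_t$ and $\rho^t$ so that
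$$E_\nu E_\mu\|\hat\Phi(z)-\Phi(z)\|_1\le3\kappa N .$$
Let $Y$ be the set of $z$ in the support of $\nu$ for which the inner expectation is at most $24\kappa N$. Then $\nu(Y)\ge7/8$.

Fix $z\in Y$. The variables $\xi_p=\|\hat\Phi_p(z)-\Phi_p(z)\|_1/m$ lie in $[0,1]$, and their means sum to at most $24\kappa n$. They are independent under $\mu$, because $\xi_p$ depends only on $\pi_p$. Therefore
$$Ee^{\theta\sum_p\xi_p}\le\prod_p(1+e^\theta E\xi_p)\le e^n,$$
and so $\mu\{\sum_p\xi_p>\eta n\}\le e^{n-3D}\le4^{-D}$. Summing over the at most $2^D$ points of $Y$ completes the proof. ∎

**3.3 Definitions:** Let $X=[-2,2]^N$. For $x\in X$, let $\nu_x$ be the measure on $\Omega$ under which the entries are independent and those belonging to $j$ have mean $x_j$. Write $E_x$ for its expectation. Each entry takes each of its two values with probability at least $1/6$, so $\nu_x(z^e)\le5\nu_x(z)$.

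For any function $f$ on $\Omega$, $E_xf$ is a polynomial in $x$. Its $j$th partial derivative is at most $\frac16\sum E_x|f(z^e)-f(z)|$ in absolute value, where the sum is over the $M$ entries belonging to $j$. Hence, in the Euclidean norm,
$$|\nabla E_xf|^2\le\frac M{36}\sum_e\big(E_x|f(z^e)-f(z)|\big)^2.\tag{4}$$

A *cover* is a finite family $(u_\tau,Y_\tau)_\tau$ in which the $u_\tau$ are nonnegative functions on $\Omega$ summing to one, and the $Y_\tau$ are nonempty subsets of $\Omega$. We write $\bar u_\tau(x)=E_xu_\tau$.

**3.4 Proposition:** *Let $\lambda>0$, let $n$ be large and let $\mu$ be independent. There is a cover with at most $3\cdot2^D$ members, all of whose sets are $n^{C_0}$-learnable, such that for every $x\in X$,*

*i) $E_x\sum_\tau u_\tau(z)\mathbf 1\{z\notin Y_\tau\}\le1/3$; and*

*ii) $\sum_\tau|\nabla\bar u_\tau(x)|\le\sqrt{3\lambda MD}$.*

**Proof:** For a cover, define
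$$U(z)=\sum_\tau u_\tau(z)\mathbf 1\{z\notin Y_\tau\},\qquad R_\tau(z)=\sum_e\Big(\sqrt{u_\tau(z^e)}-\sqrt{u_\tau(z)}\Big)^2,$$
and let $R=\sum_\tau R_\tau$. We first construct a cover that is good on average for one given mixture of the measures $\nu_x$.

With $H$ denoting Shannon entropy, put
$$F(\nu)=\lambda H(\nu)-\sum_z\sum_e\sqrt{\nu(z)\nu(z^e)} .$$
Nonnegative functions $u_\tau$ summing to one split any probability measure $\nu$ as $\sum_\tau\alpha_\tau\nu_\tau$, where $\alpha_\tau=E_\nu u_\tau$ and $\nu_\tau=u_\tau\nu/\alpha_\tau$. Terms with $\alpha_\tau=0$ are omitted. Direct calculation gives
$$\sum_\tau\alpha_\tau F(\nu_\tau)-F(\nu)=\sum_\tau\big[\mathcal E_\nu(\sqrt{u_\tau})-\lambda\,\mathrm{Ent}_\nu(u_\tau)\big].\tag{5}$$
Here we have used $\sum_\tau\mathrm{Ent}_\nu(u_\tau)=H(\nu)-\sum_\tau\alpha_\tau H(\nu_\tau)$, a quantity that is at most $D$.

Now let $\nu$ be a mixture of the $\nu_x$. The graph of $F$ is compact, and so is its convex hull. Hence some finite splitting of $\nu$ minimizes $\sum\alpha_\tau F(\nu_\tau)$. For this splitting the left side of (5) is nonpositive, so $\sum_\tau\mathcal E_\nu(\sqrt{u_\tau})\le\lambda D$. Since neighboring points have $\nu$-masses within a factor 5 of each other,
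$$\nu(z)+\nu(z^e)\le3\sqrt{\nu(z)\nu(z^e)},$$
and it follows that $E_\nu R\le3\lambda D$.

Each piece $\nu_\tau$ is $\lambda$-regular. To see this, take any $f$ and split $\nu_\tau$ further by the functions $sf^2$ and $1-sf^2$, where $s>0$ is small. By minimality, the corresponding expression (5) is nonnegative. Since $\mathrm{Ent}\ge0$, we obtain
$$s\,\mathcal E_{\nu_\tau}(|f|)+O(s^2)\ge\lambda s\,\mathrm{Ent}_{\nu_\tau}(f^2).$$
Divide by $s$, let $s\to0$, and use $\mathcal E_{\nu_\tau}(|f|)\le\mathcal E_{\nu_\tau}(f)$.

Proposition 3.2 now provides learnable sets with $\nu_\tau(Y_\tau)\ge7/8$. The resulting cover has $E_\nu U\le1/8$, and therefore
$$E_\nu\big[U+R/(24\lambda D)\big]\le1/4 .$$

As we range over covers by $n^{C_0}$-learnable sets, the functions $U+R/(24\lambda D)$ form a convex set. Indeed, two covers can be merged after multiplying their functions $u_\tau$ by $\alpha$ and $1-\alpha$. The mixtures of the $\nu_x$ form a compact convex set. By the minimax theorem, a single cover satisfies
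$$E_x\big[U+R/(24\lambda D)\big]\le1/3\quad\text{for every }x\in X .$$

Each member of this cover contributes a vector $(u_\tau,\ u_\tau\mathbf 1_{\Omega\setminus Y_\tau},\ R_\tau)$ with $3\cdot2^D$ coordinates, and scaling $u_\tau$ scales the vector. By Carathéodory's theorem for cones, we may rescale and discard members until at most $3\cdot2^D$ remain, without changing the sum of these vectors. The new cover satisfies (i) and $E_xR\le8\lambda D$.

Finally, $E_x\big(\sqrt{u_\tau(z^e)}+\sqrt{u_\tau(z)}\big)^2\le12\bar u_\tau(x)$. So (4) and the Cauchy–Schwarz inequality give
$$|\nabla\bar u_\tau(x)|^2\le\frac M3\,\bar u_\tau(x)\,E_xR_\tau .$$
Take square roots, sum over $\tau$, and apply Cauchy–Schwarz again to obtain (ii). ∎

**3.5 Remarks:** The estimator in Proposition 3.2 adapts the low-degree algorithm of Linial, Mansour and Nisan (1993). The idea of splitting a measure into well-connected pieces, and charging the cost to entropy, has precedents in Kannan, Vempala and Vetta (2004) and Austin (2018).

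The cover may have exponentially many members, so the pigeonhole principle does not yield one that is useful in most games. What does yield one is the slow variation in 3.4(ii), where the bound is $\sqrt n$ times a factor that we can make small. The next result is similar in spirit to the waist inequality of Gromov (2003), and its final step is a count of the Kac–Rice type.

**3.6 Proposition:** *There is a constant $\lambda>0$ with the following property. If $n$ is large and $\mu$ is independent, then every cover with at most $3\cdot2^D$ members that satisfies 3.4(i) and 3.4(ii) on $X$ has a member for which*
$$E_\mu\min_{z\in Y_\tau}g(z)\le22\eta N .$$

**Proof:** Suppose that the inequality fails for every $\tau$. The constants $J,K,\beta,\gamma,t_1,c,t_2$ introduced below do not depend on $\lambda$, which is chosen at the end of Step 3.

*Step 1: A torus of games.* Let $J=\lceil6M/\eta^2\rceil$, and draw $J$ payoff functions from each $\mu_p$, all independently. For each $\tau$, average $\min_{Y_\tau}g$ over the $J^n$ games that can be assembled from the draws. Since $\mu$ is independent, this average has mean greater than $22\eta N$.

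Two probability vectors differ by at most 2 in the $\ell_1$ norm, so changing one draw changes the average by at most $2/J$. By (2), the average falls below $21\eta N$ with probability at most $e^{-\eta^2NJ/2}\le e^{-3D}$. As $3\cdot2^De^{-3D}<1$, we can fix draws for which the average is at least $21\eta N$ for every $\tau$. Let $\Phi_p^1,\dots,\Phi_p^J$ be the maps associated with player $p$'s draws.

Divide the circle $\mathbb R/\mathbb Z$ into $J$ equal arcs. Choose smooth nonnegative functions $\chi_1,\dots,\chi_J$ on it, summing to one, such that $\chi_i=1$ on all but a fraction $\eta/2$ of the $i$th arc. Let $K\ge1$ be a bound for $\sum_i|\chi_i'|$. Give the torus $\mathbb T=(\mathbb R/\mathbb Z)^n$ Lebesgue measure and the Euclidean distance. For $y\in\mathbb T$, define
$$\Psi_p(z,y)=\sum_i\chi_i(y_p)\Phi_p^i(z),\qquad h_\tau(y)=\min_{z\in Y_\tau}\|\bar z-\Psi(z,y)\|_1,$$
and let $A_\tau=\{y:h_\tau(y)\le18\eta N\}$.

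For uniform $y$, the expected number of coordinates lying in the exceptional parts of the arcs is at most $\eta n/2$. Thus $\int h_\tau\ge20\eta N$. The function $h_\tau$ is $K\sqrt n$-Lipschitz. Put $\beta=(\eta/K)^2$, so that $h_\tau\le19\eta N$ within distance $\sqrt{\beta n}$ of $A_\tau$. Changing one coordinate of $y$ changes $h_\tau$ by at most 2, so (2) gives
$$\mathrm{vol}\{y:\mathrm{dist}(y,A_\tau)^2\le\beta n\}\le e^{-\eta^2n/2}.\tag{6}$$

*Step 2: A potential for each $A_\tau$.* Let
$$f_\tau(y)=\max\{0,\ \beta n-\mathrm{dist}(y,A_\tau)^2\},$$
with $f_\tau=0$ if $A_\tau$ is empty. This function is $2\sqrt n$-Lipschitz, and $\int f_\tau\le ne^{-\eta^2n/2}$ by (6). When $f_\tau$ is regarded as a periodic function on $\mathbb R^n$, the function $f_\tau(y)+|y|^2$ is convex, because it is the supremum of $|y|^2$ and a family of affine functions.

Let $P_tf(y)=Ef(y+\sqrt{2t}\,\zeta)$, where $\zeta$ is a standard Gaussian vector. Then $\partial_tP_tf=\Delta P_tf$. On the circle, one coordinate of $\sqrt{2t}\,\zeta$ has density
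$$1+2\sum_{l\ge1}e^{-4\pi^2l^2t}\cos(2\pi ls),$$
which is within $e^{-4t}$ of 1 for $t\ge1$. So $y+\sqrt{2t}\,\zeta$ can be coupled with a uniform point of $\mathbb T$ so that each coordinate differs with probability at most $e^{-4t}$. The expected distance between the two points is then at most $\frac12\sqrt n\,e^{-2t}$. Hence
$$P_tf_\tau\le ne^{-\eta^2n/2}+ne^{-2t}\qquad(t\ge1).$$
Put $\gamma=\beta^2/64$ and $t_1=\log(2/\gamma)$. For large $n$ we get $e^{t_1}P_{t_1}f_\tau\le\gamma n$.

Define the smooth nonnegative function
$$w_\tau=\int_{\beta/8}^{t_1}e^tP_tf_\tau\,dt,$$
and put $c=2e^{t_1}$. Then
$$\Delta w_\tau\le\gamma n-w_\tau,\qquad|\nabla w_\tau|\le c\sqrt n,\qquad\nabla^2w_\tau\succeq-cI.\tag{7}$$
The first inequality follows by integrating $e^t\partial_tP_tf_\tau$ by parts. The other two hold because $P_t$ preserves the Lipschitz and convexity properties of $f_\tau$.

If $y\in A_\tau$, then $P_tf_\tau(y)\ge(\beta-2t)n$. Using only $\beta/8\le t\le\beta/4$ in the integral, we find
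$$w_\tau\ge\beta^2n/16=4\gamma n\quad\text{on }A_\tau.\tag{8}$$

*Step 3: Flowing away from the sets $A_\tau$.* For $x\in X$, let
$$w(x,y)=\sum_\tau\bar u_\tau(x)w_\tau(y).$$
As a function of $y$, this convex combination satisfies (7). Put $t_2=(m/\gamma)\log(7\sqrt M/\eta)$. Let $G(x,y)$ be the position at time $t_2$ of the solution of
$$\dot y=-\nabla_yw(x,y)$$
that starts at $y$. The map $G$ is smooth, and each $G(x,\cdot)$ is a diffeomorphism of $\mathbb T$.

Let $B_x=\{y:w(x,G(x,y))\ge2\gamma n\}$. Since $w$ never increases along the flow, a trajectory starting in $B_x$ has $w\ge2\gamma n$ throughout. By (7), it also has $\Delta_yw\le-\gamma n$ throughout. By Liouville's formula, the Jacobian determinant of $G(x,\cdot)$ is at least $e^{\gamma nt_2}$ on $B_x$. The torus has volume one, so
$$\mathrm{vol}(B_x)\le e^{-\gamma nt_2}=\Big(\frac{\eta}{7\sqrt M}\Big)^N.\tag{9}$$

We next bound the dependence of $G$ on $x$. Write $\|\cdot\|_*$ for the trace norm, that is, the sum of the singular values. Along a trajectory, the derivative $Z$ of the position with respect to $x$ satisfies
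$$\dot Z=-(\nabla_y^2w)Z-\sum_\tau\nabla w_\tau\,(\nabla\bar u_\tau)^{\mathsf T},\qquad Z(0)=0 .$$
By (7), solutions of the homogeneous equation grow in length by a factor of at most $e^{ct_2}$. By (7) and 3.4(ii), the last term has trace norm at most $c\sqrt n\sqrt{3\lambda MD}\le cM\sqrt{3\lambda}\,N$. Variation of constants gives
$$\|\partial_xG\|_*\le t_2e^{ct_2}cM\sqrt{3\lambda}\,N .$$
Choose the constant $\lambda$ small enough that
$$\|\partial_xG\|_*\le N/K.\tag{10}$$

*Step 4: Counting approximate fixed points.* Write $\bar\Psi(x,y)=E_x\Psi(z,y)$. For each $y\in\mathbb T$, define
$$V_y(x)=x-\bar\Psi(x,G(x,y)),\qquad X_y=\{x\in X:\|V_y(x)\|_\infty\le\eta\}.$$

We first show that $x\in X_y$ implies $y\in B_x$. Let $x\in X_y$ and put $y'=G(x,y)$. Each coordinate of $\Psi(\cdot,y')$ is a convex combination of functions satisfying 2.5(i), so it satisfies 2.5(i) as well. By the Efron–Stein inequality, its variance under $\nu_x$ is at most $\eta^2$. The variance of $\bar z_j$ is at most $9/M\le\eta^2$. Therefore
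$$E_x\|\bar z-\Psi(z,y')\|_1\le3\eta N .$$

Draw $z$ from $\nu_x$, and then draw $\tau$ with probability $u_\tau(z)$. The norm above exceeds $18\eta N$ with probability at most $1/6$, and $z\notin Y_\tau$ with probability at most $1/3$. So $y'\in A_\tau$ with probability at least $1/2$. The marginal probability of $\tau$ is $\bar u_\tau(x)$, and (8) gives $w(x,y')\ge2\gamma n$. That is, $y\in B_x$.

Since $X$ has volume $4^N$, Fubini's theorem and (9) yield
$$\int_{\mathbb T}\mathrm{vol}(X_y)\,dy\le\Big(\frac{4\eta}{7\sqrt M}\Big)^N.\tag{11}$$

On the other hand, for each $v\in[-\eta,\eta]^N$ the continuous map $x\mapsto v+\bar\Psi(x,G(x,y))$ sends $X$ into itself. By Brouwer's theorem it has a fixed point. Thus $V_y(X_y)$ contains the cube $[-\eta,\eta]^N$.

The derivative of $V_y$ is
$$I-\partial_x\bar\Psi-(\partial_y\bar\Psi)(\partial_xG).$$
By (4) and 2.5(i), each row of $\partial_x\bar\Psi$ has length at most $\sqrt M$, so this matrix has trace norm at most $N\sqrt M$. The columns of $\partial_y\bar\Psi$ have disjoint supports and length at most $K$, so its operator norm is at most $K$. With (10), the derivative of $V_y$ has trace norm at most $3N\sqrt M$.

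By the inequality of arithmetic and geometric means, its determinant is at most $(3\sqrt M)^N$ in absolute value. Hence for every $y$,
$$\mathrm{vol}(X_y)\ge\Big(\frac{2\eta}{3\sqrt M}\Big)^N .$$
Since $2/3>4/7$, this contradicts (11). ∎

**3.7 Theorem:** *For every $m\ge2$ and $0<\varepsilon<1$ there is a number $C$ with the following property. For every $n\ge C$ and every independent prior $\mu$ on games with $n$ players and $m$ strategies each, there are a best response process and a date $T\le n^C$ such that*
$$\mu\{r(\sigma^t)\le\varepsilon\text{ for all }t>T\}\ge1-e^{-n/C}.$$
*The first $T$ expectations do not depend on the history, and the later ones are equal to one another.*

**Proof:** Take $\lambda$ from Proposition 3.6, and apply that proposition to the cover given by Proposition 3.4. We obtain an $n^{C_0}$-learnable set $Y$ with $E_\mu\min_Yg\le22\eta N$. Changing one payoff function changes $\min_Yg$ by at most 2. So by (2),
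$$\mu\{\min_Yg>23\eta N\}\le e^{-\eta^2n/2}.$$

Let the first $T$ expectations be the list that makes $Y$ learnable. The resulting history determines $\hat\Phi$. Let $\hat z$ be the first point of $Y$, in a fixed order, that minimizes $\|\bar z-\hat\Phi(z)\|_1$, and put $\sigma^t=\sigma(\hat z)$ for all $t>T$.

Except with probability $e^{-\eta^2n/2}+2^{-D}$, we have both $\min_Yg\le23\eta N$ and $\|\hat\Phi-\Phi\|_1\le\eta N$ throughout $Y$. In that event
$$g(\hat z)\le25\eta N,\tag{12}$$
and Proposition 2.5(ii) gives $r(\sigma(\hat z))\le27m\eta\le\varepsilon$. It remains only to take $C$ large enough. ∎

**3.8 Remarks:** Independence cannot simply be dropped. Babichenko and Rubinstein (2016, Theorem 2.2) prove that, for some $\varepsilon_0>0$, any randomized protocol needs $2^{\Omega(n)}$ bits to find a profile of a two-strategy game at which all but $\varepsilon_0n$ players have regret at most $\varepsilon_0$. A best response process exchanges $n$ bits per period. By the minimax theorem, there is therefore a prior under which every such process needs $2^{\Omega(n)}$ periods to reach average regret $\varepsilon_0^2$ with probability $3/4$.

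The same bound shows that the process in Theorem 3.7 must depend on the prior. A point mass is an independent prior, so a process that served for all independent priors would serve for all games.

Between the two extremes, the learning time is controlled by the *total correlation*
$$\Gamma(\mu)=\mathrm{KL}(\mu\,\|\,\mu_1\times\dots\times\mu_n),$$
where KL denotes relative entropy. For two parties this is the mutual information, which Bottesch, Gavinsky and Klauck (2015) use for a similar purpose.

**3.9 Corollary:** *For every $m\ge2$ and $0<\varepsilon<1$ there is a number $C$ with the following property. For every $n\ge C$ and every prior $\mu$ with $\Gamma(\mu)<\infty$, there are a best response process and a date $T\le(1+\Gamma(\mu))n^C$ such that*
$$\mu\{r(\sigma^t)\le\varepsilon\text{ for all }t>T\}\ge1-C/n .$$

**Proof:** Let $\mu'$ be the product of the marginals of $\mu$. The process runs in rounds. Let $h$ be a history of completed rounds that has positive probability under $\mu$, and hence under $\mu'$. Let $\mu_h$ and $\mu'_h$ be the two posteriors. The games generating $h$ form a product set, so $\mu'_h$ is independent. The next round begins with the list of Theorem 3.7 for the prior $\mu'_h$, which produces a point $\hat z$.

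The round ends with a test of $\hat z$. In advance, choose for each $z\in\Omega$ a list of $n^2$ independent samples at $z$. Let $\tilde\Phi(z)$ be the vector of frequencies of the best responses to that list. Call a game *exceptional* if $|\tilde\Phi_j(z)-\Phi_j(z)|>\eta$ for some $z$ and $j$. By (2), a given game is exceptional with probability at most $2N2^De^{-2\eta^2n^2}$, which is at most $e^{-n}/2$ for large $n$. We can therefore fix the lists so that the exceptional games have probability at most $e^{-n}$ under both $\mu_h$ and $\mu'_h$.

The process now uses the list for $\hat z$, and the round *fails* if $\|\bar z-\tilde\Phi(z)\|_1>26\eta N$ at $z=\hat z$. Failure is determined by the observed play. By (12), its probability under $\mu'_h$ is at most $e^{-n/C_1}$ for a constant $C_1$.

Let $d(h)$ be the relative entropy of the law of this round's play under $\mu_h$ with respect to its law under $\mu'_h$. Passing to the indicator of failure cannot increase relative entropy, so
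$$d(h)\ge\mu_h\{\text{failure}\}\,n/C_1-\log2 .$$
By the chain rule, the values of $E_\mu d(h)$ over all rounds sum to at most $\Gamma(\mu)$. Hence one of the first $\lfloor\Gamma(\mu)\rfloor+1$ rounds has $E_\mu d(h)\le1$. That round fails with $\mu$-probability at most $2C_1/n$.

Stop after that round, and use $\sigma(\hat z)$ from then on. If the round does not fail and the game is not exceptional, then $g(\hat z)\le27\eta N$. Proposition 2.5(ii) then gives $r(\sigma(\hat z))\le29m\eta\le\varepsilon$. Each round has at most $n^{C_0}+n^2$ periods, which gives the bound on $T$. ∎

## 4. Conclusion

With a fixed number of strategies and a fixed tolerance, a commonly known independent prior reduces the time needed to learn a weak approximate equilibrium from exponential to polynomial in the number of players. Jordan (1990) closed by asking how much coordination general convergence requires. Theorem 3.7 and Remarks 3.8 address a companion question, namely what coordination on a prior is worth. Without it, some games take exponentially long. With it, every independent environment can be handled in polynomially many periods.

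Three limitations remain. First, the theorem bounds the average regret, and not the regret of every player. Fleming et al. (2026) show that equilibrium search problems built from independent random bits can require superpolynomially many queries, which suggests that some such restriction is needed. Second, our exponent $C$ is exponential in a power of $m/\varepsilon$, and we make no claim that the test expectations or the point $\hat z$ can be computed efficiently. Third, the test expectations are not forecasts. It would be valuable to know whether polynomial learning is possible when, in every period, the expectation must be a nearly correct forecast of most players' strategies.

## References

Arieli, I., and Y. Babichenko (2017), "Simple Approximate Equilibria in Games with Many Players", *ACM Conference on Economics and Computation*.

Austin, T. (2018), "Measure Concentration and the Weak Pinsker Property", *Publications Mathématiques de l'IHÉS*, **128**, pp. 1–119.

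Babichenko, Y., C. Papadimitriou, and A. Rubinstein (2016), "Can Almost Everybody be Almost Happy?", *Innovations in Theoretical Computer Science*.

Babichenko, Y., and A. Rubinstein (2016), "Communication Complexity of Approximate Nash Equilibria", arXiv:1608.06580.

Bottesch, R., D. Gavinsky, and H. Klauck (2015), "Correlation in Hard Distributions in Communication Complexity", *APPROX/RANDOM*.

Conitzer, V., and T. Sandholm (2004), "Communication Complexity as a Lower Bound for Learning in Games", *International Conference on Machine Learning*.

Diaconis, P., and L. Saloff-Coste (1996), "Logarithmic Sobolev Inequalities for Finite Markov Chains", *Annals of Applied Probability*, **6**, pp. 695–750.

Fleming, N., M. Göös, Z. Guan, O. Korten, D. Mitropolsky, T. Pitassi, A. Riazanov, D. Sokolov, T. Yang, and W. Yuan (2026), "TFNP in the Random Oracle Model", arXiv:2611.05308.

Gromov, M. (2003), "Isoperimetry of Waists and Concentration of Maps", *Geometric and Functional Analysis*, **13**, pp. 178–215.

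Hart, S., and Y. Mansour (2010), "How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures", *Games and Economic Behavior*, **69**, pp. 107–126.

Hart, S., and A. Mas-Colell (2006), "Stochastic Uncoupled Dynamics and Nash Equilibrium", *Games and Economic Behavior*, **57**, pp. 286–303.

Jordan, J.S. (1990), "Bayesian Learning in Normal Form Games", Discussion Paper No. 257, Center for Economic Research, University of Minnesota.

Jordan, J.S. (1992), "The Exponential Convergence of Bayesian Learning in Normal Form Games", *Games and Economic Behavior*, **4**, pp. 202–217.

Kalai, E. (2004), "Large Robust Games", *Econometrica*, **72**, pp. 1631–1665.

Kannan, R., S. Vempala, and A. Vetta (2004), "On Clusterings: Good, Bad and Spectral", *Journal of the ACM*, **51**, pp. 497–515.

Kearns, M., and Y. Mansour (2002), "Efficient Nash Computation in Large Population Games with Bounded Influence", *Uncertainty in Artificial Intelligence*.

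Linial, N., Y. Mansour, and N. Nisan (1993), "Constant Depth Circuits, Fourier Transform, and Learnability", *Journal of the ACM*, **40**, pp. 607–620.

Lipton, R., E. Markakis, and A. Mehta (2003), "Playing Large Games Using Simple Strategies", *ACM Conference on Electronic Commerce*.

McDiarmid, C. (1989), "On the Method of Bounded Differences", in *Surveys in Combinatorics*, Cambridge University Press, pp. 148–188.
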